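# A Horn Theorem for Canonical Correlations with Applications in Streaming CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming algorithms for Canonical Correlation Analysis (CCA) modify a pair of matrices by inserting rows and shrinking a sketch. The effect on the canonical correlations is usually described by upper bounds. In this paper, we determine exactly which changes are possible, given the generalized eigenvalues of the new and old Gram matrices. After applying Fisher's transform to the correlations and taking logarithms of the eigenvalues, the problem is equivalent to its own linearization, however large the perturbation. The attainable values form a convex polyhedral cone described by Horn inequalities. As consequences, we characterize the trajectories of canonical correlations along a stream with given leverage scores, and the canonical correlations of a covariance matrix with given eigenvalues. We also obtain dimension-free guarantees for regularized CCA computed from a Frequent Directions sketch.

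## 1 Introduction

Paired data, such as the features and labels of images, often arrive one sample at a time. CCA summarizes the dependence between the two resulting matrices $A$ and $B$. Ye *et al.* (2016) proposed FD-AMM, which applies Frequent Directions (FD) [Liberty, 2013] to $G=[A\ B]$ and splits the sketch as $H=[C\ D]$. When the sketch is large enough, $H^TH=G^TG$, so the two pairs have the same canonical correlations.

Every step of this algorithm replaces one Gram matrix by another. The size of such a step is measured, independently of coordinates, by the generalized eigenvalues of the two matrices. This suggests a question. *Given these eigenvalues and the old canonical correlations, what exactly can the new canonical correlations be?*

Two lines of work give partial answers. The first is perturbation theory. Björck and Golub (1973) and Golub and Zha (1995) proved bounds that depend on condition numbers. Knyazev and Argentati (2006) gave majorization bounds for principal angles when a subspace moves. Avron *et al.* (2014) showed that a subspace embedding of distortion $\varepsilon$ changes each correlation by $O(\varepsilon)$, and Avron *et al.* (2017) treated regularized CCA.

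The second line bounds the canonical correlations of a covariance matrix by its eigenvalues. This is the case of our question in which the old correlations vanish. Eaton (1976) bounded the largest correlation. Bloomfield and Watson (1975) and Knott (1975) proved a determinant inequality, and Drury (2002) studied further extremal problems. For a single angle that is not initially right, the sharp bound is the generalized Wielandt inequality [Lin and Sinnamon, 2012].

Complete answers are known for related problems. Horn's problem on the eigenvalues of a sum was solved by Klyachko (1998) and Knutson and Tao (1999). Its multiplicative versions have the same answer as the additive ones [Klyachko, 2000; Kapovich *et al.*, 2009], which is the model for our first theorem. Li and Poon (2004) characterized the off-diagonal blocks of a Hermitian matrix with given eigenvalues. Canonical correlations, however, belong to the off-diagonal block *after both diagonal blocks have been whitened*.

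In this paper we answer the question for all real pairs whose concatenation has full column rank. We show that Fisher's transform removes the effect of whitening exactly, and we derive a complete list of inequalities. We are not aware of an earlier characterization, even for one inserted row of given leverage.

Section 2 fixes notation and recalls the results we use. Section 3 presents the characterization and its applications, and Section 4 gives examples. The two main proofs are in the appendices.

## 2 Notation and Preliminaries

Matrices are real unless stated otherwise. Let $A\in\mathbb R^{n\times m_1}$ and $B\in\mathbb R^{n\times m_2}$, with $m_1\ge m_2=q$ and $m=m_1+m_2$. Spectra and the singular values $\sigma(X)$ are listed in decreasing order. Inequalities between vectors are entrywise. An $m\times m$ matrix $L$ has blocks $L_{11},L_{12},L_{21},L_{22}$ according to $m=m_1+m_2$. We write

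$$J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad \widehat X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad \hat z=(z_1,\dots,z_q,-z_q,\dots,-z_1).$$

The same notation applies to $2q\times2q$ matrices with blocks of size $q$. For a decreasing vector $\lambda$ of length at least $2q$, the vector $\lambda^\circ\in\mathbb R^{2q}$ consists of its first $q$ and last $q$ entries.

**Definition 2.1.** *The canonical correlations of a positive definite matrix $S$ are $\pi(S)=\sigma(S_{11}^{-1/2}S_{12}S_{22}^{-1/2})\in[0,1)^q$. Its Fisher vector $z(S)$ has entries*
$$z_i=\operatorname{artanh}\pi_i=\tfrac12\log\frac{1+\pi_i}{1-\pi_i}.$$

For $S=[A\ B]^T[A\ B]$, these are the usual canonical correlations of $(A,B)$.

**Definition 2.2.** *The distortion $\lambda(S,S')\in\mathbb R^m$ is the decreasing vector of logarithms of the eigenvalues of $S^{-1}S'$. A triple $(z,z',\lambda)$ is attainable if it equals $(z(S),z(S'),\lambda(S,S'))$ for some positive definite $S,S'$.*

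Throughout, $z,z',\lambda$ are decreasing and $z,z'\ge0$. The triple is unchanged by $(S,S')\mapsto(T^TST,T^TS'T)$ when $T$ is invertible and block diagonal. Whitening and an SVD show that any two matrices with the same Fisher vector are related by such a $T$. Hence an attainable triple can be attained from *every* $S$ with $z(S)=z$. Since $z(\exp\widehat X)=\sigma(X)$, we may use the normal form $S=\exp\widehat X$, with $X$ diagonal.

For $I=\{i_1<\dots<i_r\}\subset[N]$, let $s_I$ be the Schur function of the partition $(i_r-r,\dots,i_1-1)$. A tuple $(I_1,\dots,I_k;I_0)$ of $r$-subsets, with $1\le r<N$, is *admissible* if $s_{I_0}$ occurs in $s_{I_1}\cdots s_{I_k}$.

**Theorem 1.** *[Klyachko, 1998; see Fulton, 2000] There are real symmetric $N\times N$ matrices with spectra $\alpha^1,\dots,\alpha^k$ whose sum has spectrum $\beta$ if and only if the traces agree and*
$$\sum_{i\in I_0}\beta_i\le\sum_{j=1}^k\sum_{i\in I_j}\alpha^j_i$$
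*for all admissible tuples. The same holds for complex Hermitian matrices.*

**Theorem 2.** *For decreasing nonnegative $z,s,z'\in\mathbb R^q$, the following are equivalent.*

1. *Some symmetric matrices with spectra $\hat z$ and $\hat s$ have a sum with spectrum $\hat z'$.*
2. *Some complex $q\times q$ matrices satisfy $\sigma(X)=z$, $\sigma(X')=z'$ and $\sigma(X'-X)=s$.*
3. *Some real $(q+1)\times q$ matrices satisfy the same three equations.*

The first equivalence is due to O'Shea and Sjamaar (2000); see also [Fulton, 2000]. The second is a case of the theorem of Kapovich *et al.* (2009) that the possible side lengths of triangles in an infinitesimal symmetric space depend only on its Weyl group. Here it is applied to $\mathfrak{su}(q,q)$ and $\mathfrak{so}(q+1,q)$.

## 3 Methodology

We first describe the attainable triples. We then apply the description to the two operations of FD-AMM, insertion and shrinking.

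### 3.1 Attainable Canonical Correlations

For small $t$, a matrix $I+tM+O(t^2)$ has Fisher vector $t\,\sigma(M_{12})+O(t^2)$. Near the identity, our question thus becomes an additive one. The first theorem says that this additive problem gives the exact answer at every scale. It is proved in Appendix A.

**Theorem 3.** *A triple $(z,z',\lambda)$ is attainable if and only if there are $X\in\mathbb R^{m_1\times q}$ and a symmetric matrix $L$ with spectrum $\lambda$ such that*
$$\sigma(X)=z,\qquad \sigma(X+L_{12})=z'.$$

The second theorem solves the additive problem. It is proved in Appendix B.

**Theorem 4.** *A triple $(z,z',\lambda)$ is attainable if and only if $\hat z'$ is the spectrum of a matrix*
$$Z+\tfrac12(L_1-L_2),$$
*where $Z,L_1,L_2$ are symmetric $2q\times2q$ matrices with spectra $\hat z,\lambda^\circ,\lambda^\circ$. Equivalently,*
$$\sum_{i\in I_0}\hat z'_i\le\sum_{i\in I_1}\hat z_i+\frac12\sum_{i\in I_2}\lambda^\circ_i-\frac12\sum_{i\in I_3}\lambda^\circ_{2q+1-i}\tag{1}$$
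*for all admissible $(I_1,I_2,I_3;I_0)$ in $[2q]$.*

Thus the attainable triples form a convex polyhedral cone, and the middle $m_1-q$ entries of the distortion are irrelevant. By the hive model [Knutson and Tao, 1999], membership is a linear feasibility problem in $O(q^2)$ variables.

Necessary conditions of this type can also be obtained by applying Klyachko (2000) to the quadrilateral $S,S',JS'J,JSJ$. Sufficiency is the main point, because a quadrilateral with the right side lengths need not have this mirror symmetry.

**Corollary 5.** *If $(z,z',\lambda)$ is attainable, then for every $K\subseteq[q]$,*
$$\sum_{i\in K}|z'_i-z_i|\le\frac12\sum_{i=1}^{|K|}(\lambda_i-\lambda_{m+1-i}).$$
*For every $z$ and $\lambda$, some attainable triple gives equality for all $K=[k]$ simultaneously.*

*Proof.* By Theorem 3 and Mirsky's inequality [Bhatia, 1997], the left side is at most $\sum_{i\le|K|}\sigma_i(L_{12})$. This is the sum of the $|K|$ largest eigenvalues of $(L-JLJ)/2$, and Ky Fan's inequality gives the bound. Equality is attained by Lemma 9. □

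Taking $S=I$ settles the problem for a covariance matrix with prescribed eigenvalues.

**Corollary 6.** *Some positive definite matrix with eigenvalues $e^{\lambda_1},\dots,e^{\lambda_m}$ has Fisher vector $z$ if and only if*
$$P-Q\succeq2\operatorname{diag}(z)$$
*for some symmetric $q\times q$ matrices $P$ and $Q$ with spectra $(\lambda_1,\dots,\lambda_q)$ and $(\lambda_{m-q+1},\dots,\lambda_m)$.*

*Proof.* By Theorem 3, $(0,z,\lambda)$ is attainable exactly when $z=\sigma(L_{12})$ for some $L$ with spectrum $\lambda$. Necessity follows from Lemma 14(a) applied to $L$ and $JLJ$. For sufficiency, use Lemma 14(b) and add the middle entries of $\lambda$ as a diagonal direct summand of the first block. □

### 3.2 Streaming CCA

Let $S_0$ be the positive definite Gram matrix of an initial segment of the stream. Inserting a row $g_t$ gives $S_t=S_{t-1}+g_t^Tg_t$. The leverage score of this row on arrival is $h_t=g_tS_t^{-1}g_t^T\in[0,1)$.

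**Theorem 7.** *Fix $S_0$ and put $z^{(0)}=z(S_0)$. There are rows $g_1,\dots,g_n$ with leverage scores $h_1,\dots,h_n$ and Fisher vectors $z(S_t)=z^{(t)}$ if and only if, for every $t$,*
$$z^{(t)}_{i+1}\le z^{(t-1)}_i,\qquad z^{(t-1)}_{i+1}\le z^{(t)}_i\qquad(1\le i<q)$$
*and*
$$\|z^{(t)}-z^{(t-1)}\|_1\le\frac12\log\frac1{1-h_t}.$$

*Proof.* An attainable triple can be attained from any starting matrix with the right Fisher vector. It therefore suffices to treat one step $z\to z'$. Put $\tau=-\log(1-h)$. The matrix $S'$ arises from $S$ by inserting a row of leverage $h$ exactly when $\lambda(S,S')=(\tau,0,\dots,0)$.

For necessity, the matrix in Theorem 3 is $L=\tau uu^T$ with $\|u\|=1$. Its block $L_{12}$ has rank at most one and norm at most $\tau/2$. Weyl's and Mirsky's inequalities give the two conditions.

For sufficiency, let $\mu$ be the entrywise maximum of $\hat z$ and $\hat z'$, with its first entry increased by $\tau/2-\|z-z'\|_1$. Then $\mu$ interlaces both $\hat z$ and $\hat z'$ from above, and its entries sum to $\tau/2$. By the converse of the rank-one interlacing theorem, there are positive semidefinite $R,R'$, of rank at most one and trace $\tau/2$, such that $\operatorname{diag}(\mu)-R$ and $\operatorname{diag}(\mu)-R'$ have spectra $\hat z$ and $\hat z'$. Apply Theorem 4 with $Z=\operatorname{diag}(\mu)-R$, $L_1=2R$ and $L_2=2R'$. □

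The interlacing conditions alone also follow from Thompson (1972). Since $1-h_t=\det S_{t-1}/\det S_t$, the second condition sums to a sharp bound on the total movement of all the correlations:
$$\sum_{t=1}^n\|z^{(t)}-z^{(t-1)}\|_1\le\frac12\log\frac{\det S_n}{\det S_0}.$$
For bounded rows and fixed $S_0$, this grows only logarithmically in $n$.

We next consider FD-AMM with sketch size $\ell\le m$, so that shrinking takes place. For $\gamma>0$, the regularized Fisher vectors of the input and the sketch are $z=z(G^TG+\gamma I)$ and $z'=z(H^TH+\gamma I)$.

**Corollary 8.** *Let $\Delta\le(\|A\|_F^2+\|B\|_F^2)/\ell$ be the sum of the shrinkage values of FD-AMM. Then*
$$\|z-z'\|_\infty\le\frac12\log\Big(1+\frac\Delta\gamma\Big),\qquad\|z-z'\|_1\le\frac{\ell\Delta}{2\gamma},\qquad\|z-z'\|_2\le\frac{\|A\|_F^2+\|B\|_F^2}{2\gamma\sqrt\ell}.$$

*Proof.* The error $E=G^TG-H^TH$ satisfies $0\preceq E\preceq\Delta I$ and $\operatorname{tr}E=\ell\Delta$ [Liberty, 2013; Ghashami *et al.*, 2016]. Hence the entries of $\lambda(H^TH+\gamma I,\,G^TG+\gamma I)$ lie in $[0,\log(1+\Delta/\gamma)]$ and sum to at most $\ell\Delta/\gamma$. Corollary 5 gives the first two bounds. The third follows from $\|x\|_2^2\le\|x\|_1\|x\|_\infty$. □

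## 4 Examples

We compare the characterization with simpler bounds on three examples that can be checked by hand.

**Subspace embeddings.** Suppose $(1-\varepsilon)S\preceq S'\preceq(1+\varepsilon)S$. By Corollary 5 and Lemma 9, the possible $z'$ are exactly those with $\|z'-z\|_\infty\le\operatorname{artanh}\varepsilon$. Equivalently,
$$|\pi_i'-\pi_i|\le\varepsilon(1-\pi_i\pi_i').$$
For $\varepsilon=0.1$, a correlation of $0.99$ stays between $0.9877$ and $0.9919$.

**One row.** Let $\pi=(0.8,0.6)$ and $\pi'=(0.9,0.5)$. The values of $e^{2z_i}$ change from $(9,4)$ to $(19,3)$. By Theorem 7, a row of leverage $h$ can cause this change exactly when $1/(1-h)\ge\frac{19}9\cdot\frac43$, that is, $h\ge49/76$. Bounding each correlation separately only gives $h\ge10/19$.

**Prescribed eigenvalues.** Let $m_1=m_2=3$ and $\lambda=(2,2,0,0,-2,-2)$. In Corollary 6, $(P-Q)/2$ is a sum of two projections of rank two. Its possible spectra are $(2,1+c,1-c)$ with $0\le c\le1$. The possible Fisher vectors are therefore those with $z_1\le2$ and $z_2+z_3\le2$. The vector $(1.5,1.5,1)$ is impossible, although it satisfies Corollary 5 and each of its entries is possible separately.

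## 5 Conclusions

We have determined all constraints linking the canonical correlations of two Gram matrices to their generalized eigenvalues. In Fisher coordinates these constraints are linear, and they are Horn inequalities. They give an exact description of how canonical correlations move along a stream, as well as guarantees for FD-AMM when it shrinks. The theorems require positive definite Gram matrices. They decide attainability, but we do not give an efficient construction of matrices attaining a general triple.

## Appendix A: Proof of Theorem 3

Let $\mathcal F\subset\mathbb R^{2q+m}$ be the set of attainable triples, and let $\Psi(S,S')=(z(S),z(S'),\lambda(S,S'))$. Call a vector *generic* if no nonzero linear form with coefficients in $\{0,\pm1,\pm2\}$ vanishes on it.

We show that $\mathcal F$ is a cone and then compute it near the origin. The idea that critical points of a spectral map have a common invariant subspace goes back to Horn (1962). We need three lemmas.

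**Lemma 9.** *If $|z'_i-z_i|\le(\lambda_i-\lambda_{m+1-i})/2$ for all $i\in[q]$, then $(z,z',\lambda)\in\mathcal F$.*

*Proof.* First let $m_1=m_2=1$. Take
$$S=\exp\begin{bmatrix}0&z\\z&0\end{bmatrix},\qquad S'=T\exp\begin{bmatrix}0&z'\\z'&0\end{bmatrix}T,\qquad T=\operatorname{diag}(e^u,e^v).$$
The two entries of $\lambda(S,S')$ have sum $2(u+v)$. Their difference is $2|z-z'|$ when $u=v$, and it tends to infinity with $u-v$. Continuity proves this case.

In general, take a direct sum of $q$ such pairs, matching $\lambda_i$ with $\lambda_{m+1-i}$, and add $m_1-q$ scalar pairs to the first block. □

**Lemma 10.** *The set $\mathcal F$ is closed, and its generic points are dense in it.*

*Proof.* Suppose $\Psi(S_k,S'_k)$ converges. Put $S_k$ in normal form, so that it converges to a positive definite matrix. The distortions are bounded, so $c^{-1}S_k\preceq S'_k\preceq cS_k$ for a fixed $c$. A subsequence of $S'_k$ has a positive definite limit, which proves closedness.

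Let $f$ be the product of all the linear forms in the definition of genericity. It is invariant under signed permutations of $z$, signed permutations of $z'$, and permutations of $\lambda$. It is therefore a polynomial in the power sums $\sum z_i^{2k}$, $\sum z_i'^{2k}$ and $\sum\lambda_i^k$.

The last of these equals $\operatorname{tr}\big[(\log(S^{-1/2}S'S^{-1/2}))^k\big]$ and is real analytic in $(S,S')$. The normal form shows that $S^{-1}JSJ$ has eigenvalues $e^{\pm2z_i}$, together with $m_1-q$ ones. So the other power sums are analytic too.

Thus $f\circ\Psi$ is analytic on a connected domain. It is not identically zero, because $\mathcal F$ has nonempty interior by Lemma 9. Hence it is nonzero on a dense set. □

**Lemma 11.** *If $\Psi(S,S')$ is generic, then $\Psi$ is a submersion at $(S,S')$.*

*Proof.* The eigenvalues $e^{\lambda_j}$, $e^{\pm2z_i}$ and $e^{\pm2z'_i}$ of the respective matrices are simple, so $\Psi$ is smooth near $(S,S')$. Suppose that
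$$\sum a_i\,dz_i+\sum a'_i\,dz'_i+\sum c_j\,d\lambda_j=0.\tag{2}$$

If $v_j$ is the $j$th eigenvector of $S^{-1}S'$, then
$$d\lambda_j=\frac{v_j^T\,dS'\,v_j}{v_j^TS'v_j}-\frac{v_j^T\,dS\,v_j}{v_j^TSv_j}.$$
Define $W$ by $Wv_j=c_jv_j$. The $v_j$ are orthogonal for both $S$ and $S'$. Hence $WS^{-1}=\sum_jc_jv_jv_j^T/(v_j^TSv_j)$, and likewise for $S'$. These two matrices are symmetric, and
$$\sum c_j\,d\lambda_j=\operatorname{tr}(WS'^{-1}dS')-\operatorname{tr}(WS^{-1}dS).$$

The matrix $N=S^{-1}JSJ$ satisfies $JNJ=N^{-1}$. So if $w_i$ is its eigenvector for $e^{2z_i}$, then $Jw_i$ is its eigenvector for $e^{-2z_i}$. The same derivative formula gives
$$2\,dz_i=\frac{(Jw_i)^T\,dS\,(Jw_i)}{(Jw_i)^TS(Jw_i)}-\frac{w_i^T\,dS\,w_i}{w_i^TSw_i}.$$
Let $E$ act as $a_i$ on $w_i$, as $-a_i$ on $Jw_i$, and as zero on $\ker(N-I)$. Then $JEJ=-E$, the matrix $ES^{-1}$ is symmetric, and
$$\sum a_i\,dz_i=-\tfrac12\operatorname{tr}(ES^{-1}dS).$$
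Define $E'$ from $S'$ and $a'$ in the same way. Since $dS$ and $dS'$ are arbitrary symmetric matrices, (2) gives
$$E=-2W,\qquad E'=2W.$$

Suppose $W\ne0$. Since $JWJ=-W$, the sum $V$ of its eigenspaces with positive eigenvalue is nonzero, and $JV$ is the sum of those with negative eigenvalue. Thus $V$ and $JV$ are spanned by $\{v_j\}_{j\in I}$ and $\{v_j\}_{j\in I'}$ for disjoint nonempty sets $I,I'$. By the last display, $V$ is also spanned by eigenvectors of $S^{-1}JSJ$, and by eigenvectors of $S'^{-1}JS'J$. In each case at most one eigenvector from each reciprocal pair is used.

Fix a basis matrix $U$ of $V$ and put $[P]=\log\det(U^TPU)$. If $V$ is spanned by eigenvectors of $P^{-1}P'$, then $[P']-[P]$ is the sum of the logarithms of their eigenvalues. The identity
$$([JS'J]-[S'])+([S']-[S])=([JS'J]-[JSJ])+([JSJ]-[S])$$
therefore reads
$$2\sum_i\epsilon'_iz'_i+\sum_{j\in I}\lambda_j=\sum_{j\in I'}\lambda_j+2\sum_i\epsilon_iz_i,\qquad\epsilon_i,\epsilon'_i\in\{0,\pm1\}.$$
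This contradicts genericity. Hence $W=E=E'=0$, and all coefficients in (2) vanish. □

*Proof of Theorem 3.* The generic vectors form finitely many open convex cones, which we call chambers. By Lemmas 10 and 11, the intersection of $\mathcal F$ with a chamber is both closed and open in that chamber. It is therefore empty or the whole chamber. By density, $\mathcal F$ is the closure of a union of chambers. In particular, $t\mathcal F=\mathcal F$ for all $t>0$.

For $X\in\mathbb R^{m_1\times q}$ and a symmetric $L$ with spectrum $\lambda$, put
$$S_t=\exp(t\widehat X),\qquad S'_t=S_t^{1/2}\exp(tL)S_t^{1/2}=I+t(\widehat X+L)+O(t^2).$$
Uniformly over such $L$,
$$t^{-1}\Psi(S_t,S'_t)=\big(\sigma(X),\ \sigma(X+L_{12})+O(t),\ \lambda\big).\tag{3}$$
The left side belongs to $\mathcal F$, which is closed. Letting $t\to0$ proves sufficiency.

Conversely, let $(z,z',\lambda)\in\mathcal F$ and fix $X$ with $\sigma(X)=z$. For each $t>0$, the triple $t(z,z',\lambda)$ is attainable from $S_t$. The second matrix then has the form $S'_t$ for some $L=L_t$ with spectrum $\lambda$. By (3), any limit point $L$ of $L_t$ as $t\to0$ satisfies $\sigma(X+L_{12})=z'$. □

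## Appendix B: Proof of Theorem 4

The first lemma reduces rectangular matrices to square ones.

**Lemma 12.** *For $X,X'\in\mathbb R^{N\times q}$ with $N\ge q$, there are $Y,Y'\in\mathbb R^{q\times q}$ with $\sigma(Y)=\sigma(X)$, $\sigma(Y')=\sigma(X')$ and $\sigma(Y'-Y)\le\sigma(X'-X)$.*

*Proof.* By compactness we may assume that both matrices have rank $q$. Take polar decompositions $X=UP$ and $X'=U'P'$, with $P,P'\succ0$. Put $K_0=U^TU'$ and $R(K)=PKP'+P'K^TP$.

For $\varepsilon>0$, maximize
$$\log\det\big(R(K)-R(K_0)+\varepsilon I\big)$$
over the matrices with $\|K\|_2\le1$ for which the argument is positive definite. The point $K_0$ is feasible, and the maximum is attained at some $K$. Let $\Lambda\succ0$ be the inverse of the argument there.

By first-order optimality, $K$ maximizes $\widetilde K\mapsto\operatorname{tr}(P'\Lambda P\widetilde K)$ over all contractions. Since $P'\Lambda P$ is invertible, the maximizer is unique and orthogonal. Set $Y=P$ and $Y'=KP'$. Then
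$$(Y'-Y)^T(Y'-Y)=P^2+P'^2-R(K)\preceq(X'-X)^T(X'-X)+\varepsilon I.$$
Let $\varepsilon\to0$ along a subsequence on which $K$ converges. □

For complex Hermitian matrices, the next two lemmas follow from Li and Poon (2004). We need real matrices and give a direct proof.

**Lemma 13.** *Let $L$ be a symmetric $2q\times2q$ matrix with spectrum $\nu$ and $\sigma(L_{12})=s$. For every decreasing $t$ with $0\le t\le s$, some symmetric matrix with spectrum $\nu$ has an off-diagonal block with singular values $t$.*

*Proof.* By compactness, it suffices to treat a dense set of pairs $(L,t)$. The vector $(\nu,s)$ is generic for a dense set of $L$. Indeed, the product of the relevant forms is a polynomial in the entries of $L$, and direct sums of $2\times2$ matrices show that it is nonzero. After perturbing $t$ as well, we may assume that $(\nu,s,t)$ is generic.

We lower the entries of $s$ one at a time, from the last to the first. At stage $k$, let $x$ be the least number in $[t_k,s_k]$ for which
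$$\sigma=(s_1,\dots,s_{k-1},x,t_{k+1},\dots,t_q)$$
is attained by a matrix $L$ with spectrum $\nu$. Suppose $x>t_k$. We may assume $L_{12}=\operatorname{diag}(\sigma)$. The $\sigma_i$ are positive and distinct, so they are smooth functions near $L$ on the manifold of symmetric matrices with spectrum $\nu$.

*First order.* Suppose $\sum a_i\,d\sigma_i=0$ on this manifold at $L$, with $a\ne0$. Put $W=\widehat{\operatorname{diag}(a)}$. The condition says that $\operatorname{tr}(W(\Omega L-L\Omega))=0$ for all skew-symmetric $\Omega$, which is equivalent to $WL=LW$. Then $L$ also commutes with $\operatorname{sign}(W)$, so we may replace each $a_i$ by its sign.

Now $2\sum a_i\sigma_i=\operatorname{tr}(WL)$ is a combination of the $\nu_j$ with coefficients in $\{0,\pm1\}$. Genericity forces $a_k\ne0$. Hence the differentials $d\sigma_i$ with $i\ne k$ are independent.

All $q$ differentials cannot be independent, by the minimality of $x$. So such an $a$ exists, and we take $a_k=1$. Put $f=\sum a_i\sigma_i$, so that $df=0$ at $L$.

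Since $L$ commutes with $W^2$, it has a direct summand on the coordinates, in both blocks, where $a_i\ne0$. Multiply these coordinates of the second block by the signs $a_i$. Commutation with $W$ then gives this summand the form
$$\begin{bmatrix}M&D\\D&M\end{bmatrix},\qquad D=\operatorname{diag}(d_i),\quad d_i=a_i\sigma_i.$$

*Second order.* For a symmetric $\Theta$, conjugate this summand by the orthogonal matrix
$$\begin{bmatrix}\cos\theta\Theta&-\sin\theta\Theta\\ \sin\theta\Theta&\cos\theta\Theta\end{bmatrix}.$$
With the skew-symmetric matrix $N=\Theta M-M\Theta$, the off-diagonal block becomes
$$D+\theta N-\theta^2\big(\Theta D\Theta+\tfrac12\Theta^2D+\tfrac12D\Theta^2\big)+O(\theta^3).$$
Each $\sigma_i$ changes by $O(\theta^2)$, and $f$ changes by
$$\theta^2\Bigg(\sum_{i<j}\frac{2N_{ij}^2}{d_i+d_j}-\sum_{i,j}(d_i+d_j)\Theta_{ij}^2\Bigg)+O(\theta^3).\tag{4}$$

To verify (4), regard $f$ as a function of the block. Its gradient at $D$ is $I$, which gives the second sum. It is invariant under conjugation by diagonal sign matrices, so different pairs $\{i,j\}$ have no cross terms. For the matrix $\left[\begin{smallmatrix}d_i&y\\-y&d_j\end{smallmatrix}\right]$, the signed sum of the singular values is $\operatorname{sign}(d_i+d_j)\sqrt{(d_i+d_j)^2+4y^2}$ for small $y$. This gives the first sum.

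Choose $\Theta$ supported on the pairs with $d_i+d_j>0$, and require $N_{ij}=0$ for all such pairs with $i<j$. There is one unknown for each such pair with $i\le j$. Since $d_k>0$, there are more unknowns than equations, so a nonzero solution exists. For it, the coefficient of $\theta^2$ in (4) is negative.

By the independence of $d\sigma_i$ for $i\ne k$, a further move of size $O(\theta^2)$ on the manifold restores all these $\sigma_i$. It changes $f$ by only $O(\theta^3)$, because $df=0$ at $L$. For small $\theta\ne0$ we obtain $t_k<\sigma_k<x$, a contradiction. Hence $x=t_k$. □

**Lemma 14.** *Let $\lambda\in\mathbb R^N$ and $s\in\mathbb R^q$ be decreasing, with $N\ge2q$ and $s\ge0$.*

*(a) Suppose $L_1,L_2$ are symmetric with spectrum $\lambda$, and the $q$ largest eigenvalues of $L_1-L_2$ are entrywise at least $2s$. Then $P-Q\succeq2\operatorname{diag}(s)$ for some symmetric $P,Q$ whose spectra are the first $q$ and the last $q$ entries of $\lambda$.*

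*(b) If such $P,Q$ exist, then every $q\times q$ matrix with singular values $s$ is the off-diagonal block of a symmetric matrix with spectrum $\lambda^\circ$.*

*Proof.* (a) Let the columns of $U$ be the top $q$ orthonormal eigenvectors of $L_1-L_2$. Then $U^TL_1U-U^TL_2U\succeq2\operatorname{diag}(s)$. By Cauchy interlacing, we can raise the eigenvalues of $U^TL_1U$ to obtain $P$, and lower those of $U^TL_2U$ to obtain $Q$.

(b) The matrix
$$\frac12\begin{bmatrix}P+Q&P-Q\\P-Q&P+Q\end{bmatrix}$$
has spectrum $\lambda^\circ$, and the singular values of its off-diagonal block are at least $s$. Apply Lemma 13, and then conjugate by a block diagonal orthogonal matrix. □

*Proof of Theorem 4.* The matrix condition is equivalent to (1) by Theorem 1, since the traces agree automatically.

Suppose $(z,z',\lambda)$ is attainable, and take $X,L$ from Theorem 3. Lemma 12 gives $q\times q$ matrices $Y,Y'$ with singular values $z,z'$ and $\sigma(Y'-Y)\le\sigma(L_{12})$. The $q$ largest eigenvalues of $L-JLJ$ are $2\sigma(L_{12})$. By Lemma 14, there is a symmetric $L^\circ$ with spectrum $\lambda^\circ$ and $L^\circ_{12}=Y'-Y$. Then
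$$\widehat{Y'}=\widehat Y+\tfrac12(L^\circ-JL^\circ J),$$
which is the required representation.

Conversely, suppose the representation exists. Let $\mathcal M$ be the set of decreasing $\mu\in\mathbb R^{2q}$ with both of the following properties:

- $\mu$ is the spectrum of $Z'-Z$ for some symmetric $Z,Z'$ with spectra $\hat z,\hat z'$;
- $\mu$ is the spectrum of $(L_1-L_2)/2$ for some symmetric $L_1,L_2$ with spectrum $\lambda^\circ$.

This set is nonempty by assumption and convex by Theorem 1. Negating $Z,Z'$ and exchanging $L_1,L_2$ shows that it is invariant under $\mu\mapsto(-\mu_{2q},\dots,-\mu_1)$. By averaging, it contains a vector of the form $\hat s$ with $s\ge0$.

By the first property, Theorem 2 and Lemma 12, there are real $q\times q$ matrices $Y,Y'$ with singular values $z,z'$ and $\sigma(Y'-Y)\le s$. By the second property and Lemma 14, there is a symmetric $L^\circ$ with spectrum $\lambda^\circ$ and $L^\circ_{12}=Y'-Y$.

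Form $X$ by appending $m_1-q$ zero rows to $Y$. Form $L$ by adding the middle entries of $\lambda$ to $L^\circ$ as a diagonal direct summand of the first block. Then $L$ has spectrum $\lambda$, $\sigma(X)=z$ and $\sigma(X+L_{12})=z'$. By Theorem 3, the triple is attainable. □
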